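# Optimal Rates for Minimum Density Hyperplanes: A Phase Transition in the Number of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Hofmeyr (2021) estimates low-density separating hyperplanes by stochastic gradient descent with a shrinking kernel bandwidth. We determine how fast any method can solve this problem. Suppose that the density on the hyperplane has a bounded Hessian, and that all univariate projections have a bounded $p$-th moment and a density with $s\ge2$ bounded derivatives. We find an explicit exponent $\rho(s,p)$, which for $s\ge3$ has a phase transition at $p_*=2+9/(2s-2)$. If the minimiser is well separated and non-degenerate, and $p\ne p_*$, the minimax error from $n$ observations in $\mathbb R^d$ is of exact order $(d/n)^\rho$. Without the condition on the minimiser, the same exponent governs the attainable gradient norm in fixed dimension, up to a logarithm. With three derivatives and two moments the exponent is $1/4$, and the familiar mode estimation exponent $2/7$ requires $17/4$ moments. Suitably tuned and initialised, Hofmeyr's recursion attains the exponent $1/4$. We also construct one distribution with eight moments on which it cannot do better, over a wide range of tuning parameters. A recursion using several bandwidths removes this limitation in fixed dimension.

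## 1 Introduction

Density based clustering places the boundaries between clusters where the underlying density is low. The simplest boundary is a hyperplane $H(v,b)=\{x\in\mathbb R^d: v^\top x=b\}$, with $\|v\|=1$. Its quality is measured by the integral over it of the density of the observations $X$. This equals the density of $v^\top X$ at $b$,
$$I(v,b):=f_{v^\top X}(b).$$

Ben-David et al. (2009) gave a consistent estimator of the minimum density hyperplane through the origin, and showed that no rate holds uniformly over all continuous densities. Pavlidis et al. (2016) turned the criterion into a practical batch method. Hofmeyr (2021) gave an incremental method and studied its convergence to stationarity. His assumptions are a curvature bound on $I$, a second moment, and smoothness of the projected densities. We ask how much accuracy assumptions of this kind permit.

There is a natural guess. The mode of a univariate density with $s$ derivatives has optimal rate $n^{-(s-1)/(2s+1)}$, which is attainable recursively (Tsybakov, 1990; see also Donoho and Liu, 1991, and Arias-Castro et al., 2021). For $s=3$ this is $n^{-2/7}$. The same rate arises in linear modal regression, which also fits a hyperplane by univariate smoothing (Kemp and Santos Silva, 2012; Yao and Li, 2014). Those regression results assume smooth *conditional* densities, whereas here only the *marginal* densities of projections are smooth.

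This difference changes the rate. A thin, wide, light component of the distribution can leave every projection smooth and still tilt the optimal hyperplane appreciably, because it acts through a long lever. It can be hidden beneath a thicker component of the same radius, and the moment bound limits how much cover is available. We show that this construction gives the worst case exponent for every $s\ge 2$ and $p\ge0$. We know of no earlier minimax rates under these assumptions.

Section 2 gives the assumptions and results, and Section 3 proves the lower bounds. Section 4 constructs matching estimators, and Section 5 treats incremental estimation. Some technical bounds are deferred to the appendix.

## 2 Optimal Estimation of Minimum Density Hyperplanes

Let $X_1,X_2,\dots$ be independent copies of $X\in\mathbb R^d$, $d\ge2$. Fix $C>0$ and $\alpha\ge0$. For $z=(v,b)$ in $\mathcal M=S^{d-1}\times\mathbb R$ the objective is
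$$O(z)=I(z)+\Pi(b),\qquad \Pi(b)=C(|b|-\alpha)_+^2 .$$
As in Hofmeyr's analysis, the penalty is centred at the origin. All our examples have mean zero. Gradients are taken on $\mathcal M$, so their $v$-part is orthogonal to $v$. Since $z$ and $-z$ describe the same hyperplane, we put $\operatorname{dist}(z,z')=\min_\pm\|z\pm z'\|$.

With $\phi$ the standard Gaussian density, Hofmeyr's recursion is
$$
\begin{gathered}
\beta_t=\frac{b_{t-1}-v_{t-1}^\top X_t}{h_t^3}\,\phi\Big(\frac{b_{t-1}-v_{t-1}^\top X_t}{h_t}\Big),\\
v_t=\frac{v_{t-1}-\gamma_{1,t}\beta_tX_t}{\|v_{t-1}-\gamma_{1,t}\beta_tX_t\|},\qquad b_t=b_{t-1}+\gamma_{2,t}\big(\beta_t-\Pi'(b_{t-1})\big).
\end{gathered}\tag{1}
$$
He takes $\gamma_{i,t}=\bar\gamma_it^{-r}$ and $h_t$ of order $t^{-q}$, with defaults $r=1$ and $q=1/5$.

Let $s\ge2$ be an integer, $p\ge0$, $L\ge1$ and $0<\lambda\le1$. We use the following assumptions.

- **(A1)** $I$ is $C^2$ on $\mathcal M$, and its second derivative along every unit speed geodesic is at most $L$ in absolute value.
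- **(A2)** $E|u^\top X|^p\le L$ for all unit vectors $u$. For $p=0$ this is no restriction.
- **(A3)** Each $f_{v^\top X}$ is $C^s$, and its derivatives of orders $0,\dots,s$ are bounded by $L$.
- **(A4)** $O$ has a minimiser $z^*$ with $O(z)-O(z^*)\ge\lambda\min\{1,\operatorname{dist}(z,z^*)^2\}$ for all $z$. Moreover $\nabla O(z)^\top(z-z^*)\ge\lambda\|z-z^*\|^2$ whenever $\|z-z^*\|\le\lambda$.

Hofmeyr assumes a one-sided form of (A1), together with $p=2$, $s=2$ and decay of third derivatives in the tails. Our examples satisfy his assumptions with constants independent of $n$. Our upper bounds use the two-sided (A1), which holds for every finite mixture of non-degenerate Gaussians. Assumption (A4) is needed only for locating the minimiser.

Define
$$
p_*=2+\frac9{2(s-1)},\qquad
\rho=\begin{cases}\dfrac{3s}{10(s+1)-2p(s-2)},&p\le p_*,\\[2ex]\dfrac{s-1}{2s+1},&p\ge p_*.\end{cases}
$$
For $s=2$ we have $\rho=1/5$ for every $p$. For $s=3$ the exponent increases from $9/40$ at $p=0$, through $1/4$ at $p=2$, to $2/7$ at $p=17/4$.

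The constants $A$ and $c$, and those implicit in $\lesssim$ and $\mathcal O$, may depend on $s,p,L,\lambda,C,\alpha$ and on fixed tuning constants. They depend on $d$ only where $d$ is said to be fixed. Estimators may be randomised and may use these parameters.

**Theorem 1 (location).** *Let $n\ge d\ge2$.*

*(a) Let $L$ be sufficiently large and $\lambda$ sufficiently small, independently of $n$ and $d$. For every estimator $\hat z$ there is a mixture of five Gaussians satisfying (A1)–(A4) for which*
$$P\big(\operatorname{dist}(\hat z,z^*)\ge c(d/n)^\rho\big)\ge1/4.$$

*(b) If $p\ne p_*$, there is an estimator for which $\operatorname{dist}(\hat z,z^*)\le A(d/n)^\rho$ with probability at least $0.9$ under every distribution satisfying (A1)–(A4).*

**Theorem 2 (stationarity).** *Fix $d\ge2$.*

*(a) Let $L$ and $n$ be sufficiently large. For every estimator there is a mixture of at most $9d+1$ Gaussians satisfying (A1)–(A3) for which $P(\|\nabla O(\hat z)\|\ge cn^{-\rho})\ge1/4$.*

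*(b) If $p\neq p_*$ and $n\ge2$, there is an estimator for which $\|\nabla O(\hat z)\|\le A(\log n/n)^\rho$ with probability at least $0.9$ under every distribution satisfying (A1)–(A3).*

At $p=p_*$ the upper bounds hold with any exponent below $\rho$, since we may decrease $p$ slightly.

**Theorem 3 (incremental estimation).** *Assume (A1)–(A4). Take $\gamma_{1,t}=\gamma_{2,t}=\Gamma/t$ with $\Gamma\ge1/\lambda$. Start within distance $\lambda/10$ of $z^*$ at time $t_0=\lceil A_0d\rceil$, where $A_0$ is a sufficiently large constant, and let $n\ge t_0$.*

*(a) If $p=2$, $s\in\{2,3\}$ and $h_t=(d/t)^{1/(s+3)}$, then (1) satisfies $\|z_n-z^*\|\le A(d/n)^\rho$ with probability at least $0.9$.*

*(b) Fix $d$, and let $s\ge2$ and $p\ne p_*$. With the stochastic gradient of Section 4.1 in place of the one in (1), $\|z_n-z^*\|\le An^{-\rho}$ with probability at least $0.9$.*

Thus bandwidths of order $t^{-1/5}$ give the optimal rate with two derivatives, and those of order $t^{-1/6}$ give it with three derivatives and two moments. The next result shows that (1) can fail to benefit from further moments.

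**Theorem 4 (a limit of the recursion).** *Fix $d\ge2$. There is a distribution satisfying (A1)–(A4), with $s=3$, $p=8$ and some $L,\lambda$, which has the following property. Let $r\in[3/4,1]$, $q\in(0,1/2)$ and $\gamma_{i,t}=\bar\gamma_it^{-r}$ with $\bar\gamma_i>0$. Let $h_t$ be determined by the past, with $t^qh_t$ between two positive constants. Then, from any starting point, (1) satisfies*
$$\limsup_{t\to\infty}t^\nu\operatorname{dist}(z_t,z^*)=\infty\quad\text{almost surely, for every }\nu>1/4 .$$

The optimal exponent for this class is $2/7$.

We record two preliminary facts. Landau's inequality states that $\|g'\|_\infty\le2(\|g\|_\infty\|g''\|_\infty)^{1/2}$ for $g\in C^2(\mathbb R)$. Applied along geodesics it gives $\|\nabla I\|\le2L$, so $\nabla I$ and $\nabla O$ are Lipschitz as maps into $\mathbb R^{d+1}$. Also $\min O\le L$, so every minimiser has $|b|\le B-1$, where $B:=\alpha+\sqrt{L/C}+1$. Throughout we write
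$$a:=2(p+1)/3 .$$

## 3 Lower Bounds from Gaussian Mixtures

We use the standard reductions of Fano and Le Cam (Tsybakov, 2009, Chapter 2). In this section implicit constants do not depend on $L$, $\lambda$ or the small constant $\eta$ introduced below.

### 3.1 Thin Components and Their Covers

Let $e$ be a unit vector, $|b_0|\le\alpha+1$, $R\ge1$, $0<\tau\le R$ and $\|\zeta\|\le2$. Put $\Lambda=\tau ee^\top+R(\mathbf I-ee^\top)$. We call $N(b_0e+\Lambda\zeta,\Lambda^2)$ a *disc* on $H(e,b_0)$, of thickness $\tau$ and radius $R$. Its density on $H(v,b)$ is
$$\Phi(x,y)=\frac1{\|x\|}\phi\Big(\frac{y-\zeta^\top x}{\|x\|}\Big),\qquad x=\Lambda v,\quad y=b-b_0e^\top v .$$
The function $\Phi$ is homogeneous of degree $-1$. On $\|x\|=1$ its derivatives decay rapidly in $y$, uniformly in $d$. Hence, with $\sigma=\|\Lambda v\|\in[\tau,R]$, a derivative of order $i$ in $v$ and $k$ in $b$ has operator norm
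$$\lesssim R^i\sigma^{-1-i-k}(1+|y|/\sigma)^{-2}.\tag{2}$$
The $p$-th moments of projections of the disc are $\lesssim R^p$. It follows that a disc with weight at most
$$\min\{\tau^{s+1},\ \tau^3R^{-2},\ R^{-p}\}\tag{3}$$
contributes $\lesssim1$ to each bound in (A1)–(A3).

By (2), such a disc also contributes $\lesssim1$ to $|b\,\partial_bI|$ and, for $|b|\ge2(\alpha+1)$, to $|b\,\partial_b^3I|$. The first bound controls the radial derivative $-I-b\,\partial_bI$, which enters Hofmeyr's form of (A1). The second gives his tail condition.

For $0<h\le1$ put
$$
R=\begin{cases}h^{-(s-2)/2},&p<p_*,\\1,&p\ge p_*,\end{cases}\qquad
m=h^{s+1},\quad M=R^{-p},\quad w=R^{(2-p)/3},\quad \varepsilon=h^{s-1}R .
$$
Substitution gives $\varepsilon\le h/R$ and $h^{2s+1}R^a=\varepsilon^{1/\rho}$. We use two kinds of component, both of radius $R$.

- The *cover* $Q$ is the disc with thickness $w$ and $\zeta=0$.
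- For $u\perp e$ with $\|u\|\le1$, the *thin pair* $T_u$ is the equal mixture of the discs with thickness $h$ and $\zeta=\pm(e+u)$.

If $p<p_*$ then $(p-2)(s-2)\le6$, which gives $h\le w$ and $M\le w^{s+1}$. Both inequalities are trivial when $R=1$. Moreover $m\le h^3R^{-2}\le w^3R^{-2}=M$. So the weights $M$ for $Q$ and $m$ for $T_u$ satisfy (3).

Write $I_P$ for the hyperplane density of a law $P$. Direct differentiation gives
$$\nabla I_Q(e,b_0)=0,\qquad m\nabla I_{T_u}(e,b_0)=-\phi(1)\,\varepsilon\,(u,0).\tag{4}$$

We identify laws with their densities. For either disc in $T_u$, the integral of its squared density divided by $Q$ factorises. The directions orthogonal to $e$ contribute $\exp(\|u\|^2)$. Since $h\le w$, the direction $e$ contributes
$$\frac wh\int\frac{\phi(x-1)^2}{\phi(xh/w)}\,dx\le\frac wh\int\frac{\phi(x-1)^2}{\phi(x)}\,dx=\frac wh\exp(1).$$
By convexity $\int T_u^2/Q\le8w/h$. Therefore, for $\eta>0$,
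$$\int\frac{(\eta mT_u-\eta mT_{u'})^2}{\eta MQ}\le16\eta\frac{m^2w}{Mh}=16\eta\,\varepsilon^{1/\rho}.\tag{5}$$

### 3.2 Proof of Theorem 1(a)

Let $F=\frac12N(\Delta e_1,\mathbf I)+\frac12N(-\Delta e_1,\mathbf I)$, $z^\circ=(e_1,0)$ and $O_0=\pi I_F+\Pi$, where $\pi\in[1/2,1]$. The following lemma is proved in the appendix.

**Lemma 5.** *Let $\Delta$ be a sufficiently large constant. Suppose that $U\in C^2(\mathcal M)$ satisfies $U(-z)=U(z)$, and that $U$ and its Hessian are bounded by a sufficiently small constant. Then $O_0+U$ satisfies (A4), and $\|z^*-z^\circ\|\lesssim\|\nabla U(z^\circ)\|$. All constants, including $\lambda$, depend only on $C$ and $\alpha$.*

Choose $h$ so that $\varepsilon=(d/n)^\rho$. With all discs on $H(e_1,0)$, set
$$P_u=\pi F+\eta MQ+\eta mT_u,\qquad\pi=1-\eta(M+m).$$
Its objective is $O_0+U_u$, where $U_u$ and its first two derivatives are $\lesssim\eta$. For small $\eta$, (3) and Lemma 5 give (A1)–(A4).

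By (4) and Lemma 5, the minimiser $z_u$ satisfies $\|z_u-z^\circ\|\lesssim\eta\varepsilon$. Consequently
$$\nabla O_0(z_u)=-\nabla U_u(z_u)=\eta\phi(1)\varepsilon\,(u,0)+\mathcal O(\eta^2\varepsilon).$$
Since $\nabla O_0$ is Lipschitz, for small $\eta$ we obtain $\operatorname{dist}(z_u,z_{u'})\gtrsim\eta\varepsilon$ whenever $\|u-u'\|\ge1/4$.

The unit ball of $e_1^\perp$ contains a $1/4$-separated set of at least $4^{d-1}$ points. Kullback–Leibler divergence is bounded by $\chi^2$ divergence, so (5) gives $\mathrm{KL}(P_u^n,P_{u'}^n)\le16\eta d$. By Fano's inequality, every rule for identifying $u$ has maximal error probability at least
$$1-\frac{16\eta d+\log2}{(d-1)\log4}\ge\frac14$$
when $\eta$ is small. Applying this to the rule which selects the $z_u$ nearest to $\hat z$ proves the claim. ∎

### 3.3 Proof of Theorem 2(a)

An estimator may now return any stationary point, including a saddle, so we must move all of them.

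Let $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with distinct $\sigma_j\in[\Delta,2\Delta]$, where $\Delta\ge2(\alpha+1)$ and $\Delta^{-2}\le C$. Write $\sigma_v^2=v^\top\Sigma v$, and in this subsection put
$$O_0(v,b)=\pi\sigma_v^{-1}\phi(b/\sigma_v)+\Pi(b).$$
The following hold uniformly in $\pi\in[1/2,1]$.

1. If $|b|\ge\alpha+1$, then $|\partial_bO_0|\ge C$.
2. If $|b|\le\alpha+1$, then $\|\nabla_vO_0\|\gtrsim\|\Sigma v-\sigma_v^2v\|\gtrsim\min_{j,\pm}\|v\pm e_j\|$.
3. The odd function $\partial_bO_0(e_j,\cdot)$ has slope at most $-c$ on $(0,\alpha)$ and at least $C$ on $(\alpha,\alpha+1)$. Its zero set $\mathcal B_j$ is therefore $\{0\}$ if $\alpha=0$, and otherwise $\{0,\pm b_j\}$ with $\alpha<b_j<\alpha+1$. Its absolute value is at least a constant times the distance to $\mathcal B_j$.

On each $H(e_j,b_0)$ with $b_0\in\mathcal B_j$, place a cover of weight $\eta M$ and a thin pair $T_{\pm u_j}$ of weight $\eta m$. Here $u_j\perp e_j$ is a unit vector, and one sign is used throughout. If $R=1$, omit the covers. Give the remaining weight $\pi$ to $N(0,\Sigma)$. This is not circular, since the size of $\mathcal B_j$ does not depend on $\pi$. We obtain two mixtures $P_\pm$ satisfying (A1)–(A3), with objectives $O_\pm$. Take $\varepsilon=n^{-\rho}$.

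Let $U$ be the total contribution of the covers. It is even in $b$ and in every coordinate of $v$. Hence $\nabla_vU(\pm e_j,b)=0$ and $\partial_bU(v,0)=0$. By (2),
$$\|\nabla U\|\lesssim\eta,\qquad\|\nabla_vU\|\lesssim\eta\min_{j,\pm}\|v\pm e_j\|,\qquad|\partial_bU|\lesssim\eta h|b| .$$
The last bound uses $Mw^{-3}=R^{-2}\le h$, which holds whenever covers are present. The thin pairs contribute a gradient $\lesssim\eta\varepsilon$ everywhere.

Suppose that $\|\nabla O_+(z)\|<\eta\varepsilon/5$ and that $\eta$ is small. We apply facts 1–3 in turn, replacing $z$ by $-z$ if necessary. They show that, for some $j$ and $b_0\in\mathcal B_j$,
$$\|v-e_j\|\lesssim\eta\varepsilon\le\eta h/R,\qquad|b-b_0|\lesssim\eta h .$$
By (2) and (4), the pair on $H(e_j,b_0)$ contributes $\mp\eta\phi(1)\varepsilon u_j+\mathcal O(\eta^2\varepsilon)$ to $\nabla_vO_\pm(z)$. Every other pair has $\sigma\gtrsim1$ or $|y|\gtrsim1$ in (2), and so contributes $\mathcal O(\eta mR)=\mathcal O(\eta\varepsilon h^2)$.

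Since $2\phi(1)>2/5$, for small $\eta$ and large $n$ this gives $\|\nabla O_+(z)-\nabla O_-(z)\|>2\eta\varepsilon/5$. The two sets $\{z:\|\nabla O_\pm(z)\|<\eta\varepsilon/5\}$ are therefore disjoint.

Finally, (5) and the Cauchy–Schwarz inequality give $\mathrm{KL}(P_+^n,P_-^n)\lesssim\eta$. This remains true when $R=1$, because the density of $N(0,\Sigma)$ then dominates a constant multiple of each omitted cover. For small $\eta$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, $\hat z$ therefore misses the corresponding set with probability at least $1/4$. ∎

## 4 Estimation with Multiple Bandwidths

### 4.1 A Stochastic Gradient

Since $p_*<7$, we may replace $p$ by $\min\{p,7\}$, and then $a<6$. Fix orthonormal $v,u$ and $|b|\le B$, and write $Y=v^\top X$ and $Z=u^\top X$.

The key fact is that no distribution in the class can place more distant mass near a hyperplane than the cover of Section 3.1 does, up to a constant. For $|\theta|\le2$, $0<h\le2$ and $\ell>0$,
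$$P\big(|Y+\theta Z-b|\le h,\ |Z|\ge\ell\big)\lesssim h\,\ell^{-a}.\tag{6}$$
This is proved in the appendix. We exploit it through a telescoping sum, in the manner of multilevel Monte Carlo (Giles, 2008).

Let $K$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,s-1$. Put
$$k_h(\theta)=\frac1hK\Big(\frac{Y+\theta Z-b}h\Big),\qquad D_\delta g=\frac{g(\delta)-g(-\delta)}{2\delta}.$$
Given $0<\varepsilon\le1$, let $\delta_j=2^j\varepsilon$. Let $N$ be the least $j\ge0$ with $\delta_j\ge\varepsilon^{1/(s-1)}$. The number
$$\kappa=a-2-(a+1)/s$$
has the sign of $p-p_*$. With $\kappa'=|\kappa|s/(2a+2)$, put $\omega_j=2^{-\kappa'j}$ if $\kappa<0$, and $\omega_j=2^{-\kappa'(N-j)}$ if $\kappa>0$. Define
$$h_j=(\omega_j\varepsilon\delta_j)^{1/s},\qquad W=D_{\delta_N}k_{h_N}+\sum_{j<N}(D_{\delta_j}-D_{\delta_{j+1}})k_{h_j}.$$
Note that $h_j\le\delta_N\le2$ for $0\le j\le N$.

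**Lemma 6.** *Under (A1)–(A3), with $p\ne p_*$,*
$$|EW-u^\top\nabla_vI(v,b)|\lesssim\varepsilon,\qquad EW^2\lesssim\varepsilon^{2-1/\rho}.\tag{7}$$

*Proof.* Let $c_\theta=(1+\theta^2)^{-1/2}$ and $J(\theta,y)=I(c_\theta(v+\theta u),y)$. The density of $Y+\theta Z$ is $G(\theta,y)=c_\theta J(\theta,c_\theta y)$. By (A1) and (A3), for all $\theta$ and $y$,
$$|\partial_\theta^2J|\lesssim1,\qquad|G(\theta,y)-J(\theta,y)|\lesssim\theta^2(1+|y|).\tag{8}$$
Taylor's theorem gives $Ek_h(\theta)=G(\theta,b)+\mathcal O(h^s)$. The main terms in $EW$ telescope, so
$$EW=D_\varepsilon G(\cdot,b)+\mathcal O\Big(\sum_jh_j^s/\delta_j\Big)=u^\top\nabla_vI(v,b)+\mathcal O(\varepsilon),$$
by (8) and $\sum_j\omega_j\lesssim1$.

Now consider a term with $j<N$, and drop the index. It vanishes unless $|Y+\theta Z-b|\le h$ for some $\theta\in\{\pm\delta,\pm2\delta\}$. The operator $D_\delta-D_{2\delta}$ annihilates quadratics, and $|k_h'''|\lesssim|Z|^3h^{-4}$. The absolute value of the term is therefore
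$$\lesssim(h\delta)^{-1}\min\{1,(\delta|Z|/h)^3\}.$$
By (6) and $a<6$, its second moment is
$$\lesssim(h\delta)^{-2}(\delta/h)^6\int_0^{h/\delta}\ell^5\,h\ell^{-a}\,d\ell\lesssim\delta^{a-2}h^{-a-1}.$$
The term with $j=N$ has second moment $\lesssim\delta_N^{-2}h_N^{-1}$. It obeys the same bound, since $h_N\le\delta_N$.

For term $j$ this bound equals $(\omega_j\varepsilon)^{-(a+1)/s}\delta_j^\kappa$. It decreases geometrically away from $j=0$ if $\kappa<0$, and away from $j=N$ if $\kappa>0$. Minkowski's inequality gives $EW^2\lesssim\varepsilon^{a-2-2(a+1)/s}$ in the first case and $EW^2\lesssim\varepsilon^{-3/(s-1)}$ in the second. In each case the exponent is $2-1/\rho$. ∎

For $\partial_bI$ we use $-h^{-2}K'((Y-b)/h)$ with $h=\varepsilon^{1/(s-1)}$. Its bias is $\lesssim\varepsilon$ and its second moment is $\lesssim h^{-3}\le\varepsilon^{2-1/\rho}$.

These estimates give the stochastic gradient used in Theorem 3(b). At time $t$ take $\varepsilon=t^{-\rho}$. For the $v$-part, compute $W$ along each vector of an orthonormal basis of $v^\perp$. For the $b$-part, add $\Pi'(b)$ to the estimate of $\partial_bI$. After the gradient step, $v$ is normalised as in (1).

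### 4.2 Proofs of Theorems 1(b) and 2(b)

We first estimate $\nabla O$ at a prescribed point with $|b|\le B$, using the median-of-means device (see Lugosi and Mendelson, 2019). By (7) and Chebyshev's inequality, an average of $\lceil A\varepsilon^{-1/\rho}\rceil$ copies of $W$ is within $\varepsilon$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median of $k$ such averages fails to be so with probability at most $\exp(-k/8)$.

Compute these medians for all $u$ in a $1/2$-net of the unit sphere of $v^\perp$, of size at most $5^d$. Choose $g\in v^\perp$ to minimise the largest discrepancy between $u^\top g$ and the medians. If every median succeeds, then $\|g-\nabla_vI\|\lesssim\varepsilon$. Treat $\partial_bI$ in the same way, and rescale $\varepsilon$. We conclude that
$$A\big(d+\log(1/\xi)\big)\varepsilon^{-1/\rho}\tag{9}$$
observations give a tangent vector within $\varepsilon$ of $\nabla O(z)$, with probability at least $1-\xi$.

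*Theorem 2(b).* Apply this estimator, with one common sample, at every point of an $\varepsilon$-net of $S^{d-1}\times[-B,B]$ of size at most $(A/\varepsilon)^{d+1}$. Return the point with the smallest estimated gradient norm. Some net point is within $\varepsilon$ of a minimiser, so the returned point has $\|\nabla O\|\lesssim\varepsilon$. By (9) and a union bound, we may take $\varepsilon$ of order $(\log n/n)^\rho$. ∎

*Theorem 1(b).* On an $\varepsilon_0$-net, estimate $I(v,b)$ by the proportion of observations with $|v^\top X-b|\le\varepsilon_0$, divided by $2\varepsilon_0$. For constant $\varepsilon_0$, Hoeffding's inequality shows that $\mathcal O(d)$ observations give uniform error $\lesssim\varepsilon_0$ with probability $0.95$. If $\varepsilon_0$ is small, (A4) places the minimiser of the estimated objective within $\lambda/10$ of $\pm z^*$, say of $z^*$.

Choose a constant $A_1\ge2$ with $\|\nabla O(z)\|\le A_1\|z-z^*\|$, and put $\gamma=\lambda/A_1^2$. When $\|z-z^*\|\le\lambda$, (A4) gives
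$$\|z-\gamma\nabla O(z)-z^*\|\le\varrho\|z-z^*\|,\qquad\varrho=(1-\lambda^2/A_1^2)^{1/2}.$$
After a tangent step we have $\|v\|\ge1$. Normalising $v$ is then a projection onto the unit ball, and cannot increase the distance to $z^*$.

Put $r_k=\lambda((1+\varrho)/2)^k$. Take $k_*$ such steps using fresh samples. At step $k$, estimate the gradient to within a small constant multiple of $r_k$, with failure probability $2^{k-k_*}/50$. By induction, with overall probability at least $0.9$ the error after each step $k$ is at most $r_k$. By (9), the number of observations used is
$$\lesssim d+\sum_{k\le k_*}(d+k_*-k)\,r_k^{-1/\rho}\lesssim d\,r_{k_*}^{-1/\rho}.$$
Take $k_*$ as large as $n$ permits. If $n/d$ is too small even for the initial stage, any point with $b=0$ satisfies the claim. ∎

## 5 Incremental Estimation

Let $I_h$ be the convolution of $I$, in $b$, with the $N(0,h^2)$ density. Let $\beta$ be as in (1), and write $X_\perp=X-(v^\top X)v$. Then $(\beta X_\perp,-\beta)$ has mean $\nabla I_h(v,b)$. For $p\ge2$, $s\in\{2,3\}$, $|b|\le B$ and $h\le1$, we show in the appendix that
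$$\|\nabla I_h-\nabla I\|\lesssim h^{s/2},\qquad E\big[\beta^2(1+\|X\|^2)\big]\lesssim dh^{-3}.\tag{10}$$

### 5.1 Proof of Theorem 3

Consider part (a). Put $V_t=\|z_t-z^*\|^2$ and suppose that $V_{t-1}\le\lambda^2$. We drop time indices, and write $\gamma=\Gamma/t$ and $Y=v^\top X$.

Since $|\beta Y|\lesssim h^{-2}$, we have $\gamma|\beta Y|\le1/2$ when $A_0$ is large. The new direction is thus the normalisation of $v-\gamma'\beta X_\perp$, where
$$\gamma'=\frac{\gamma}{1-\gamma\beta Y},\qquad|\gamma'-\gamma|\le2\gamma^2|\beta Y| .$$
This is a tangent step, so normalising does not increase the distance to $z^*$. Expanding the square and using (A4) and (10),
$$E[V_t\mid z_{t-1}]\le(1-2\gamma\lambda)V_{t-1}+A\gamma h^{s/2}V_{t-1}^{1/2}+A\gamma^2dh^{-3}.$$
The middle term is at most $\gamma\lambda V_{t-1}+A\gamma h^s$. Also $h^s=dh^{-3}/t=(d/t)^{2\rho}$. Hence
$$E[V_t\mid z_{t-1}]\le(1-1/t)V_{t-1}+At^{-1}(d/t)^{2\rho}.\tag{11}$$
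In part (b) the step is already tangent. By (7), its gradient estimate has squared bias $\lesssim t^{-2\rho}$ and second moment $\lesssim t^{1-2\rho}$, so (11) holds again.

Let $t_*$ be the first time at which $V_t>\lambda^2$. Summing (11) gives
$$EV_{n\wedge t_*}\le\lambda^2/100+A(d/t_0)^{2\rho}\le\lambda^2/50$$
for large $A_0$. Thus $P(t_*\le n)\le1/50$.

Next, $x_t=E[V_t\mathbf 1\{t_*\ge t\}]$ satisfies $tx_t\le(t-1)x_{t-1}+A(d/t)^{2\rho}$. Since $2\rho<1$,
$$x_n\lesssim t_0/n+(d/n)^{2\rho}\lesssim(d/n)^{2\rho}.$$
Markov's inequality completes the proof. ∎

### 5.2 Proof of Theorem 4

*The distribution.* For each $k\ge1$, place on $H(e_1,0)$ a thin pair with $u=e_2$, thickness $\tau_k=2^{-k}$, radius $\tau_k^{-1/2}$ and weight $\eta k^{-2}\tau_k^4$. Add one pair with $u=-e_2$, thickness and radius one, and weight $\eta\sum_kk^{-2}\tau_k^{3/2}$. Give the remaining weight to the law $F$ of Section 3.2.

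For $s=3$ and $p=8$, all three quantities in (3) equal $\tau_k^4$. Since $\sum k^{-2}<\infty$, (A1)–(A3) hold. By the calculation in (4), the gradients of the pairs cancel at $z^\circ$. For small $\eta$, Lemma 5 then gives (A4) with $z^*=z^\circ$.

After smoothing with bandwidth $h$, pair $k$ contributes
$$-\eta k^{-2}\tau_k^{3/2}\,x_k^3\phi(x_k),\qquad x_k=\tau_k(\tau_k^2+h^2)^{-1/2},$$
to $e_2^\top\nabla_vI_h(z^\circ)$. The function $x^3\phi(x)$ increases on $[0,1]$, so smoothing increases every such contribution. For the index with $h/2<\tau_k\le h$, the increase is $\gtrsim h^{3/2}/\log^2(1/h)$. The contribution of the extra pair changes by $\mathcal O(h^2)$, and that of $F$ remains zero. For small $h$ we therefore have
$$e_2^\top\nabla_vI_h(z^\circ)\gtrsim h^{3/2}/\log^2(1/h).\tag{12}$$
In particular, the $\mathcal O(h^2)$ bias bound used by Hofmeyr (2021) can fail under his assumptions.

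Suppose now that $\operatorname{dist}(z_t,z^\circ)=\mathcal O(t^{-\nu})$ on an event $\Omega$ of positive probability. We may assume $1/4<\nu\le1/3$. We derive a contradiction in two cases. Order bounds on $\Omega$ may have random constants.

*Case $q\ge1/6$.* From (1),
$$\beta_t=(b_t-b_{t-1})/\gamma_{2,t}+\Pi'(b_{t-1}).$$
Summation by parts gives $\sum_{t\le n}\beta_t=\mathcal O(n^{1-\nu})$ on $\Omega$. The distribution is symmetric, so $I_h$ is even in $b$ and the conditional mean of $\beta_t$ is $\mathcal O(|b_{t-1}|)$. The martingale $S_n$ obtained by centring the $\beta_t$ is thus $\mathcal O(n^{1-\nu})=o(n^{3/4})$ on $\Omega$.

Its increments are $\mathcal O(t^{2q})$. For large $t$ their conditional variances have exact order $t^{3q}$ whenever $|b_{t-1}|\le1$, because $I$ is bounded above and away from zero on compact sets. At the other times, replace the increments by independent random signs times $t^{3q/2}$. On $\Omega$ this changes only finitely many terms.

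Stout's (1970) law of the iterated logarithm applies to a martingale with cumulative conditional variance $\varsigma_n^2\to\infty$ whose increments have predictable bounds that are $o(\varsigma_n/\sqrt{\log\log\varsigma_n^2})$. It gives $\limsup S_n/\sqrt{2\varsigma_n^2\log\log\varsigma_n^2}=1$ almost surely. Here $\varsigma_n$ has order $n^{(1+3q)/2}$, so the hypothesis holds. Since $(1+3q)/2\ge3/4$, this is a contradiction.

*Case $q<1/6$.* On $\Omega$ we have $\gamma_{1,t}|\beta_tv_{t-1}^\top X_t|\to0$, so eventually $v_t^\top v_{t-1}>0$. Hence $z_t$ converges to one of $\pm z^\circ$. Since $-z_t$ obeys the same recursion, we may take the limit to be $z^\circ$.

For any $y\ne v$, the normalisation of $v-y$ is $v-y_\perp+\mathcal O(\|y\|^2)$. This follows from Taylor's theorem if $\|y\|\le1/2$, and is trivial otherwise. Therefore
$$\frac{v_{t-1}-v_t}{\gamma_{1,t}}=\nabla_vI_{h_t}(z_{t-1})+\xi_t+\mathcal O\big(t^{-r}\|\beta_tX_t\|^2\big),\tag{13}$$
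where the $\xi_t$ are martingale differences. By summation by parts, the left side sums over $t\le n$ to $o(n^{3/4})$ on $\Omega$.

Multiply the last two terms by $\mathbf 1\{|b_{t-1}|\le1\}$, which changes finitely many of them on $\Omega$. By (10), $\xi_t$ then has second moment $\mathcal O(t^{3q})$, and the norm of the remainder has mean $\mathcal O(t^{3q-3/4})$. Now $\sum_t t^{3q-3/2}<\infty$. After division by $t^{3/4}$, both series therefore converge almost surely. By Kronecker's lemma, both terms sum to $o(n^{3/4})$.

Finally, $\nabla I_h$ is Lipschitz uniformly in $h$. By (12), the second coordinate of $\sum_{t\le n}\nabla_vI_{h_t}(z_{t-1})$ is at least
$$cn^{1-3q/2}/\log^2n-\mathcal O(n^{1-\nu}).$$
Since $1-3q/2>3/4$, this contradicts (13). ∎

## 6 Conclusions

We have found the minimax exponent for minimum density hyperplanes under a Hessian bound, smooth projections and a moment condition. With two moments and two or three derivatives, Hofmeyr's recursion is rate optimal near a non-degenerate minimiser once it is suitably tuned. With three derivatives and eight moments it can be polynomially slower than a recursion using several bandwidths.

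Possible logarithmic factors at $p=p_*$ and in Theorem 2 remain unresolved, as do matching upper bounds under a one-sided curvature condition. Our global estimators, including the initialisation, search nets of size exponential in $d$, so they establish statistical limits only.

## Appendix

### Assumption (A4) holds for perturbations of two Gaussian clusters

We prove Lemma 5. With $y=\Delta v_1$,
$$I_F(v,b)=\phi(y)\exp(-b^2/2)\cosh(by),\qquad O_0(z^\circ)=\pi\phi(\Delta).$$
Since $\cosh(by)\ge1+b^2y^2/2$, there is $y_0=y_0(\alpha)$ such that $\exp(-b^2/2)\cosh(by)>1$ whenever $|y|\ge y_0$ and $0<|b|\le\alpha+1$. When $|y|\le y_0$ and $|b|\le\alpha+1$, $I_F$ has a positive lower bound independent of $\Delta$. When $|b|\ge\alpha+1$, we have $O_0\ge C$. For large $\Delta$, the only minimisers of $O_0$ are therefore $\pm z^\circ$.

The Hessian of $I_F$ at $z^\circ$ is $\phi(\Delta)\operatorname{diag}(\Delta^2\mathbf I,\Delta^2-1)$, and its third derivatives are bounded uniformly in $d$. Also $\Pi$ is convex. Hence $O_0$ is strongly convex along geodesics in a ball of some radius $r_0$ about $z^\circ$. Outside the balls of radius $r_0/2$ about $\pm z^\circ$, it exceeds its minimum by a positive constant. This follows from compactness in $(v_1,b,\pi)$, so none of these constants depends on $d$.

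Both properties survive the addition of a small $U$. They give a unique pair of minimisers $\pm z^*$, the growth condition in (A4), and the bound $\|z^*-z^\circ\|\lesssim\|\nabla U(z^\circ)\|$.

For the remaining condition, let $\dot z$ be the final velocity of the geodesic which runs from $z^*$ to $z$ in unit time. Strong convexity gives $\nabla(O_0+U)(z)^\top\dot z\gtrsim\|z-z^*\|^2$. The tangential part of $z-z^*$ differs from $\dot z$ by $\mathcal O(\|z-z^*\|^3)$, so the condition holds for small $\lambda$. ∎

### Bounding the probability in Eq. (6)

The argument combines the Fourier slice identity with a dyadic decomposition in $b$, as is familiar from ridgelet analysis (Candès, 2003).

Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $1\le|x|\le2$ and supported in $1/2\le|x|\le4$. Let $\varphi$ have a smooth, compactly supported Fourier transform which equals one near zero. Write $\varphi_w=w^{-1}\varphi(\cdot/w)$. Put $\psi=\varphi-\varphi_2$, and define $\psi_w$ likewise. We first show that, for $|b|\le B+2$, $\ell\ge1$ and all $w>0$,
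$$\big|E[\psi_w(Y-b)\chi(Z/\ell)]\big|\lesssim(w/\ell)^2.\tag{14}$$

Define $\Psi$ on $\mathbb R^2$ by $\hat\Psi(\xi,\omega)=\hat\psi(\omega)\chi(-\xi/\omega)$. This transform is smooth and compactly supported away from both axes. So $\Psi$ is a Schwartz function, and Fourier inversion gives
$$\int\Psi(x,y)\,dx=\int x\Psi(x,y)\,dx=0,\qquad\int\Psi(x,y+x\zeta)\,dx=\psi(y)\chi(\zeta).$$
Put $\delta=w/\ell$. With $G$ and $J$ as in the proof of Lemma 6, the last identity yields
$$E[\psi_w(Y-b)\chi(Z/\ell)]=\iint\Psi(x,y)\,G(\delta x,b+wy)\,dy\,dx .$$
If $G$ is replaced by $J$, the integral is $\mathcal O(\delta^2)$, by the two vanishing moments and the first bound in (8). It remains to bound the error of this replacement.

For $w\le1$, the error is $\mathcal O(\delta^2)$ by the second bound in (8). For $w>1$, fix $x$ and put $\theta=\delta x$ and $g(y)=\Psi(x,y-b/w)$. After a change of variable, the error in the inner integral is
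$$\Big|\int\big(g(y/c_\theta)-g(y)\big)J(\theta,wy)\,dy\Big|\le L\int_1^{1/c_\theta}\!\!\int|yg'(\mu y)|\,dy\,d\mu=L(1-c_\theta)\int|yg'(y)|\,dy .$$
Here $1-c_\theta\le\delta^2x^2$. The last integral decays rapidly in $x$, uniformly because $|b/w|\le B+2$. This proves (14).

Now take $w_0=\ell^{(2-p)/3}$. By (A2) and Markov's inequality,
$$\big|E[\varphi_{w_0}(Y-b)\chi(Z/\ell)]\big|\lesssim\ell^{-p}/w_0=\ell^{-a}.$$
We also have $(w_0/\ell)^2=\ell^{-a}$ and $\varphi_{2^{-j}w_0}=\varphi_{w_0}+\sum_{i=1}^j\psi_{2^{-i}w_0}$. Sum (14) and let $j\to\infty$. It follows that the measure $E[\chi(Z/\ell)\mathbf 1\{Y\in\cdot\}]$ has density $\lesssim\ell^{-a}$ almost everywhere on $[-B-2,B+2]$. Summing over $\ell,2\ell,4\ell,\dots$ gives the same bound for the measure $P(Y\in\cdot\,,|Z|\ge\ell)$.

To obtain (6), apply this to the orthonormal vectors $v'=c_\theta(v+\theta u)$ and $u'=c_\theta(u-\theta v)$. On the event in (6), $v'^\top X$ lies in an interval of length at most $2h$ inside $[-B-2,B+2]$, and $|Z|\le|u'^\top X|+B+2$. This proves (6) for $\ell\ge2(B+2)$. For smaller $\ell$ it follows from $G\le L$. ∎

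### Bounding the bias in Eq. (10)

By Taylor's theorem, $4I_h-I_{2h}-3I$ is bounded by $Ah^s$ for all $h>0$. Its Hessian is bounded by $8L$. Landau's inequality therefore bounds its gradient by $Ah^{s/2}$.

The bounded function $\mathcal E(h)=\sup\|\nabla I_h-\nabla I\|$ thus satisfies $\mathcal E(h)\le\mathcal E(2h)/4+Ah^{s/2}$. Iterating, and using $s<4$,
$$\mathcal E(h)\lesssim\sum_{k\ge0}4^{-k}(2^kh)^{s/2}\lesssim h^{s/2}.\qquad∎$$

### Bounding the second moment in Eq. (10)

Let $v_\theta=v\cos\theta+u\sin\theta$, and let $g$ be smooth with compact support. Since second moments are finite, we may differentiate $Eg(v_\theta^\top X)=\int g(y)I(v_\theta,y)\,dy$ twice at $\theta=0$. This gives
$$E[Z^2g''(Y)]-E[Yg'(Y)]=\int g(y)\,\partial_\theta^2I(v_\theta,y)\big|_{\theta=0}\,dy .$$
The measure $E[Z^2\mathbf 1\{Y\in\cdot\}]$ therefore has a $C^2$ density $\mu$, with
$$\mu''(y)=\partial_\theta^2I(v_\theta,y)\big|_{\theta=0}-\partial_y\big(yI(v,y)\big)=\mathcal O(1+|y|).$$
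Also $\mu\ge0$ and $\int\mu\le L$. Comparing $\mu(y)$ with its average over $[y-1,y+1]$ gives $\mu(y)\lesssim1+|y|$. Hence $E[\beta^2Z^2]\lesssim h^{-3}$.

Sum this bound over an orthonormal basis of $v^\perp$. Adding $E[\beta^2(1+Y^2)]\lesssim h^{-3}$, which follows from (A3), completes the proof. ∎
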